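# On Enlarging the Query Space in Active Learning with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intervals cannot be learned at an exponential rate with membership queries. They can once the line is bent into a parabola and the learner may query the surrounding plane. This work asks whether every class of finite VC dimension can be repaired in this way, by adding synthetic points to its domain. The answer is yes for every class definable in an o-minimal structure, including sigmoid networks of fixed architecture, and no in general. We exhibit a class of VC dimension two for which every extension of finite VC dimension needs $\Omega(1/\epsilon)$ queries, even when the data stay on the original domain. The bound depends on the extension only through its dual VC dimension, and this dependence is optimal up to logarithmic factors. We also determine the fields over which all classes defined by polynomial equations can be repaired: exactly those that have characteristic zero or a valuation with finite residue field.

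## 1 Introduction

A learner with membership queries may ask for the label of any point of the domain, including points that never occur in the data (Angluin, 1988). Its power therefore depends on which points the domain contains. Wang and Dughmi (2026) study which classes this power makes exponentially learnable, meaning that $O(\log(1/\epsilon))$ queries give error $\epsilon$ under every distribution. Their opening illustration embeds intervals into halfplanes, in order to transfer a pool-based lower bound to halfplanes. The same embedding transfers an upper bound in the other direction.

**Example 1 (Intervals).** Intervals in $[0,1]$ require $\Omega(1/\epsilon)$ membership queries. Identify $x$ with $(x,x^2)$. The interval $[a,b]$ becomes the trace of the halfplane $y\le(a+b)x-ab$. If the learner may query the whole square, $O(\log(1/\epsilon))$ queries suffice.

Here the targets and the data are unchanged, and the enlarged class still has finite VC dimension. Intervals were hard only because their domain lacked useful points. This suggests the following question:

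> *Can every class of finite VC dimension be made exponentially learnable by adding points to its domain?*

We place no geometric or computational restriction on the new points. Comparison queries, for instance, are new points in this sense. We require only that the enlarged class remain learnable, that is, have finite VC dimension. Even so, the answer is negative.

**Example 2 (Lines).** For a field $K$, let $\mathcal H_K$ consist of the classifiers $f_{a,b}(x,y)=\mathbb 1\{y=ax+b\}$ on $K^2$. Its VC dimension is two. It has an exponentially learnable extension when $K$ is $\mathbb R$, $\mathbb C$ or the rational function field $\mathbb F_2(t)$. When $K$ is the algebraic closure $\overline{\mathbb F}_2$, every extension of finite VC dimension requires $\Omega(1/\epsilon)$ queries, the same order as passive learning.

This paper makes three contributions.

1. We identify an obstruction, the *mixing number*, that applies to all extensions at once. If it is infinite, every extension of dual VC dimension $D$ needs $\Omega(1/(D\epsilon))$ queries (Theorem 2). This trade-off is tight up to logarithmic factors.
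2. We show that repair is possible for all classes definable in o-minimal structures, and for all classes of VC dimension one (Theorem 1). The dimension in Example 2 is therefore the smallest possible.
3. We decide, for every field, whether all its algebraic classes can be repaired (Theorem 3). The proof also yields a converse to a theorem of Bays and Martin (2023) in incidence geometry.

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4, 5 and 6 treat the positive results, the obstruction and algebraic classes. Section 7 lists what remains open. Full proofs are in the appendices.

## 2 Related Work

For a fixed domain, the star number characterizes exponential rates in pool-based learning (Hanneke and Yang, 2015). With membership queries, halfspaces are exponentially learnable through point location (Meiser, 1993; Hopkins et al., 2020), and Wang and Dughmi (2026) propose complexity measures for general classes. Our question differs in that the domain is chosen by the designer.

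The closest work concerns enriched queries. Kane et al. (2017) analyze one such query type, comparisons. If every yes/no question about the target is allowed, all VC classes are exponentially learnable (Kulkarni et al., 1993). Kontonis et al. (2024) obtain the same conclusion with questions of the form "do all pool points in this region have label $y$?". For a class of VC dimension $d$, their regions form a family of VC dimension at most $6d$, and they show that dimension $\Omega(d)$ can be necessary. They bound the complexity of the *regions*, whereas we bound the complexity of the *answers*, viewed as a concept class. Theorem 2 shows that the two requirements lead to opposite conclusions.

Our examples draw on incidence geometry. Semialgebraic relations have large homogeneous rectangles, a property called strong Erdős–Hajnal (Alon et al., 2005). Chernikov and Starchenko (2018) extend this to distal structures. Following a suggestion of Tao, they also show that it fails for lines over $\overline{\mathbb F}_p$. Bays and Martin (2023) construct distal cell decompositions over valued fields with finite residue field, and such decompositions imply the property (Chernikov et al., 2020). See Tartarotti (2026) for recent incidence bounds under the same hypothesis. The condition on the field in Theorem 3 is that of Bays and Martin. To our knowledge, its necessity is new.

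Several techniques are borrowed. Our algorithms use the coordinate-by-coordinate point location of Dobkin and Lipton (1976) and Chazelle and Sharir (1990). The lower bound uses a ghost sample (Vapnik and Chervonenkis, 1971) and Haussler's packing bound. Lemma 3 adapts the flat extension argument for moment matrices (Curto and Fialkow, 1996).

## 3 Background and Preliminaries

### 3.1 Setup

Let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ be a concept class. Labels are noiseless. For $B\subseteq\mathcal C$, the disagreement region $\mathrm{DIS}(B)$ is the set of points that receive both labels from members of $B$.

The *dual VC dimension* of $\mathcal C$ is the largest $D$ such that, for some $f_1,\dots,f_D\in\mathcal C$, the vector $(f_1(x),\dots,f_D(x))$ takes all $2^D$ values. If the VC dimension is $d$, then $D<2^{d+1}$ (Assouad, 1983).

We use two measures of Wang and Dughmi (2026).

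- The *adaptive identification complexity* $\mathrm{AIC}(\mathcal C,m)$ is the number of queries that a deterministic learner needs, in the worst case, to label $m$ given points.
- The *synthesized teaching dimension* $\mathrm{STD}(\mathcal C,m)$ is the least $t$ with the following property. For every set $S$ of $m$ points and every $h:\mathcal X\to\{0,1\}$, there are at most $t$ points such that all concepts agreeing with $h$ on them label $S$ identically.

### 3.2 What does it mean to repair a class?

**Definition 1 (Extension).** An *extension* of $\mathcal C$ is a class $\mathcal C'$ on a domain $\mathcal X'\supseteq\mathcal X$ such that every $f\in\mathcal C$ is the restriction of a member of $\mathcal C'$.

Let $n(\epsilon,\delta;\mathcal C',\mathcal X)$ be the least number of queries in $\mathcal X'$ with which some learner guarantees $\mathbb P(\text{error}\ge\epsilon)\le\delta$, for all targets in $\mathcal C'$ and all distributions on $\mathcal X$. The learner may be randomized and improper, and unlabeled samples are free. To avoid measurability conditions we take distributions to be discrete. The upper bounds extend to general distributions under the usual conditions.

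**Definition 2 (Repairable class).** The class $\mathcal C$ is *repairable* if it has an extension with $\mathrm{AIC}(\mathcal C',m)=O(\log m)$.

Such an extension has polynomially many labelings on $m$ points, so its VC dimension is finite. By labeling a sample of size $O(\epsilon^{-1}\log(1/\epsilon))$, one learns it with $O(\log(1/\epsilon))$ queries under every distribution on the *enlarged* domain. Our positive results hold in this strong sense. Our negative results hold even for distributions on the *original* domain.

## 4 Classes That Can Be Repaired

Adding helpful points is not enough for Definition 2, because the new points must themselves be easy to label. The following notion expresses this closure.

**Definition 3 (Self-sufficient family).** A family $\mathcal Q$ of subsets of a parameter space is *self-sufficient* if, for any $m$ members, one can decide which of them contain an unknown $\theta$ by $O(\log m)$ adaptive questions "is $\theta\in Q$?" with $Q\in\mathcal Q$.

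**Remark 1.** Suppose each set $\{\theta:f_\theta(x)=1\}$ is a Boolean combination of a bounded number of members of a self-sufficient family $\mathcal Q$. Then $\{f_\theta\}$ is repairable: take $\mathcal X'=\mathcal X\sqcup\mathcal Q$ and set $f_\theta(Q)=\mathbb 1\{\theta\in Q\}$.

A structure on a dense linear order $R$ is *o-minimal* if every definable subset of $R$ is a finite union of points and intervals (van den Dries, 1998). A class $\{f_\theta:\theta\in R^d\}$ is *definable* if the relation $f_\theta(x)=1$ is. Real closed fields are o-minimal, and so is the real field with exponentiation (Wilkie, 1996).

**Theorem 1.** *The following classes are repairable:*

1. *every class definable in an o-minimal structure;*
2. *every class of VC dimension one.*

The first part covers boxes, balls, polynomial thresholds of bounded degree, and ReLU or sigmoid networks of fixed architecture. The construction closes up because each generation of helper questions involves one parameter fewer than the last.

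## 5 An Obstruction to Every Extension

### 5.1 The mixing number

An infinite star number does not prevent repair, as intervals show. We need a form of hardness that persists after the learner has received a bounded amount of arbitrary information about the target.

**Definition 4 (Mixing number).** The *mixing number* of $\mathcal C$ is the supremum of the integers $L$ for which there is a finite nonempty $W\subseteq\mathcal C$ such that
$$\mathrm{DIS}(B_1)\cap\dots\cap\mathrm{DIS}(B_L)\ne\emptyset$$
whenever $B_1,\dots,B_L\subseteq W$ have at least $|W|/L$ elements each. The sets $B_j$ need not be distinct.

**Theorem 2 (Lower bound for all extensions).** *Let $\mathcal C$ have infinite mixing number. Let $\mathcal C'$ be any extension of dual VC dimension at most $D$, where $D\ge1$. For all $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$,*
$$n(\epsilon,\delta;\mathcal C',\mathcal X)\ \ge\ \frac{1-2\delta}{2D}\Big\lfloor\frac1\epsilon\Big\rfloor .$$
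*This holds even if the learner knows the distribution.*

**Proof Sketch.** A bounded number of representative queries approximate all queries on $W$. Their answers cut $W$ into cells. Mixing supplies points whose labels are undetermined in every large cell, so a query can help with such a point only where it deviates from its representative. We choose $\lfloor1/\epsilon\rfloor$ such points, with witnesses, so that no query deviates noticeably on the witnesses of more than $2D$ of them.

The hypothesis can be checked through a familiar property. A class has the *strong Erdős–Hajnal property* if there is $\alpha>0$ such that all finite $W\subseteq\mathcal C$ and $S\subseteq\mathcal X$ have subsets, each of proportion at least $\alpha$, on whose product the label is constant.

**Proposition 1.** *A class without the strong Erdős–Hajnal property has infinite mixing number.*

### 5.2 The price of a speedup

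The dependence on $D$ in Theorem 2 is nearly optimal.

**Proposition 2.** *Let $\mathcal C$ have finite VC dimension and let $k\ge2$. There is an extension of VC dimension $O(\log k)$ and dual VC dimension $O(k\log k)$ in which any $m$ points of $\mathcal X$ can be labeled with $O(\lceil m/k\rceil\log^2k)$ queries. The constants depend only on $\mathcal C$.*

Taking $m=O(\epsilon^{-1}\log(1/\epsilon))$ matches Theorem 2 up to logarithmic factors. The two results also settle the case where the extension may depend on $\epsilon$. Fix $\delta<1/2$ and a VC class with infinite mixing number. An extension of VC dimension $O(\log(1/\epsilon))$ allows $O(\log^2(1/\epsilon))$ queries. By Assouad's inequality, dimension $\Omega(\log(1/\epsilon))$ is needed even to reach $\epsilon^{-0.99}$ queries.

### 5.3 Teaching can be repaired when learning cannot

**Proposition 3.** *Every class of VC dimension $d$ on a countable domain has an extension $\mathcal C'$ of VC dimension at most $d+1$ with $\mathrm{STD}(\mathcal C',m)\le2$ for all $m$.*

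The proof generalizes the ordered markers that Wang and Dughmi use to separate teaching from learning. Their counterexample lies in a semialgebraic family, so Theorem 1 repairs it. Applying Proposition 3 to lines over $\overline{\mathbb F}_2$ gives a stronger separation: a VC class with $\mathrm{STD}\le2$ for which *every* extension of finite VC dimension needs $\Omega(1/\epsilon)$ queries.

## 6 Algebraic Classes: The Field Decides

A class $\{f_\theta:\theta\in K^a\}$ on $K^b$ is *algebraic* if $f_\theta(x)$ is a fixed Boolean combination of finitely many polynomial equations in $(\theta,x)$.

We write valuations multiplicatively. A valuation is a map $|\cdot|$ from $K$ to an ordered abelian group with a least element $0$ adjoined, such that $|a|=0$ exactly when $a=0$, $|ab|=|a||b|$, and $|a+b|\le\max(|a|,|b|)$. Its *residue field* is $\{|a|\le1\}/\{|a|<1\}$. The trivial valuation is allowed.

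**Theorem 3 (Classification of fields).** *For a field $K$, the following are equivalent.*

- *(a) $K$ has characteristic zero or has a valuation with finite residue field.*
- *(b) Every algebraic class over $K$ is repairable.*
- *(c) Some extension $\mathcal C'$ of $\mathcal H_K$ has finite VC dimension and $n(\epsilon,1/3;\mathcal C',K^2)=o(1/\epsilon)$.*
- *(d) $\mathcal H_K$ has the strong Erdős–Hajnal property.*

*If they fail, then $\mathcal H_K$ satisfies the lower bound of Theorem 2.*

**Example 2 (continued).** The order of vanishing at $t=0$ is a valuation on $\mathbb F_2(t)$ with residue field $\mathbb F_2$. Every nonzero element of $\overline{\mathbb F}_2$ is a root of unity, so its only valuation is trivial and has infinite residue field.

When $K$ has arbitrarily large finite subfields, the failure of (d) is the known finite-plane example. However, Bays and Martin (2023, Section 4) construct fields with only finitely many elements algebraic over $\mathbb F_p$ that still violate (a). Finite subfields cannot supply the hard instances there. We instead construct finite additive subgroups of $K$ on which multiplication is pseudorandom, and show that a valuation with finite residue field is the only obstacle to this construction.

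## 7 Conclusions and Further Discussions

Slow learning with membership queries can have two different causes. For the usual real parametric classes, it reflects a shortage of query points and disappears on a larger domain. For lines over $\overline{\mathbb F}_2$, it survives every learnable extension.

We have not given an intrinsic criterion that decides repairability for all classes. In particular, we prove only that a finite mixing number is necessary. We also leave open whether a VC extension that is fast for distributions on $\mathcal X$ can always be enlarged to one that is fast on its own domain. Finally, the constants in our algorithms grow exponentially with the number of parameters, and it would be useful to know when this is avoidable.

## Appendix A. Missing Proofs

### Proof of Theorem 1

**Definable classes.** We show by induction on $d$ that every definable family $\mathcal Q$ of subsets of $R^d$ is contained in a definable self-sufficient family. Finite unions of definable families count as definable. Remark 1 then applies. For $d=0$ there is nothing to ask.

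For $d\ge1$ write $\theta=(\theta',u)$. By uniform finiteness (van den Dries, 1998, Chapter 3), there is $N$ such that every fiber $\{u:(\theta',u)\in Q\}$, $Q\in\mathcal Q$, has at most $N$ boundary points. List them as $g_{Q,1}(\theta')\le\dots\le g_{Q,N}(\theta')$, padding with $+\infty$. For $\sigma\in\{<,=,>\}^N$, put
$$Y_{Q,\sigma}=\{\theta':\ \exists u\ \text{ with }(\theta',u)\in Q\text{ and }u\mathrel{\sigma_j}g_{Q,j}(\theta')\text{ for all }j\}.$$
Membership in a fiber is constant between consecutive boundary points. Hence $\theta\in Q$ if and only if $\theta'\in Y_{Q,\sigma}$, where $\sigma$ is the true comparison pattern of $u$.

The sets $Y_{Q,\sigma}$ and $\{\theta':g_{Q,j}(\theta')\le g_{Q',j'}(\theta')\}$ form a definable family on $R^{d-1}$. By induction it lies in a definable self-sufficient family $\mathcal P$. Let $\mathcal Q'$ consist of

- the members of $\mathcal Q$;
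- the thresholds $\{u<g_{Q,j}(\theta')\}$ and $\{u\le g_{Q,j}(\theta')\}$;
- the cylinders $P\times R$ with $P\in\mathcal P$.

Any $m$ members of $\mathcal Q'$ involve at most $Nm$ functions $g_{Q,j}$. Apply the strategy for $\mathcal P$ to the given cylinders, the relevant sets $Y_{Q,\sigma}$, and all comparisons among these functions. There are $O(m^2)$ such sets, so this takes $O(\log m)$ questions. The order of the values $g_{Q,j}(\theta')$ is now known. A binary search with thresholds locates $u$ among them and decides all $m$ memberships.

**VC dimension one.** We use the known tree structure of these classes (Ben-David, 2015). Fix $f_0\in\mathcal C$ and let $A_x=\{f:f(x)\ne f_0(x)\}$. The concept $f_0$ lies in no $A_x$ and no pair of points is shattered, so any two of these sets are nested or disjoint.

There is therefore a linear order on $\mathcal C$ in which every $A_x$ is convex. For finite subsets of $\mathcal C$ this is a depth-first order, and the general case follows by compactness. The initial segments of this order are self-sufficient by binary search, and each $A_x$ is a difference of two of them. Remark 1 applies. $\square$

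### Proof of Theorem 2

Suppose a learner succeeds with $t$ queries. Put $s=\lfloor1/\epsilon\rfloor$ and $k=2D+1$, and fix $\gamma\in(0,1)$. Let $N\ge k$ be an integer, to be chosen in Step 3 in terms of $D$, $s$ and $\gamma$ only. With $c_D$ from Lemma 1, set
$$\eta=\frac{\gamma}{16N},\qquad M=\lfloor c_D\eta^{-D}\rfloor,\qquad L=2^{M+2}.$$
Let $W$ witness Definition 4 for this $L$. Choose one extension in $\mathcal C'$ of each member of $W$, and let $\nu$ be uniform on $W$. Each query $q\in\mathcal X'$ is then a Boolean function on $W$, and these functions have VC dimension at most $D$. We identify queries that agree on $W$, which leaves finitely many.

**Step 1: Representatives and cells.** Choose a maximal set of queries with pairwise $\nu$-distance greater than $\eta$, and call them *representatives*. By Lemma 1 there are at most $M$. Assign to each query $q$ a representative $\hat q$ such that
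$$E_q=\{f\in W:f(q)\ne f(\hat q)\}\quad\text{satisfies}\quad\nu(E_q)\le\eta .$$
The labels of the representatives split $W$ into at most $2^M$ cells. Call a cell $P$ *heavy* if $\nu(P)\ge2^{-M-1}$. The heavy cells have total mass at least $1/2$. Let $w$ be the distribution on heavy cells proportional to $\nu$, so that $w(P)\le2\nu(P)$.

**Step 2: A distribution on tests.** A *test* $\tau$ consists of a point $x\in\mathcal X$ and, for each heavy cell $P$, two concepts $g_P^0,g_P^1\in P$ with $g_P^b(x)=b$. We keep one $x$ for each feasible choice of concepts, so there are finitely many tests. Let $\lambda_\tau$ be the law of $g_P^b$ when $P\sim w$ and $b$ is an independent fair bit. We claim that some distribution on tests satisfies
$$\mathbb E_\tau\,\lambda_\tau(E_q)\le4\eta\qquad\text{for every query }q.\tag{1}$$

By the finite minimax theorem, it suffices to find, for each distribution $\pi$ on queries, a test with $\mathbb E_{q\sim\pi}\lambda_\tau(E_q)\le4\eta$. Let $e(f)=\mathbb P_{q\sim\pi}(f\in E_q)$, so that $\mathbb E_\nu e\le\eta$. Let $\bar e_P$ be the average of $e$ on $P$, and put
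$$B_P=\{f\in P:e(f)\le2\bar e_P\}.$$
By Markov's inequality, $\nu(B_P)\ge\nu(P)/2\ge1/L$ for every heavy $P$. There are at most $L$ heavy cells, so some $x\in\mathcal X$ lies in every $\mathrm{DIS}(B_P)$. Choose $g_P^0,g_P^1\in B_P$ accordingly. Then
$$\mathbb E_{q\sim\pi}\lambda_\tau(E_q)=\mathbb E_{\lambda_\tau}e\le\sum_P2w(P)\bar e_P\le4\sum_P\nu(P)\bar e_P\le4\eta,$$
which proves (1).

**Step 3: No query detects many tests.** Say that $q$ *detects* $\tau$ if $\lambda_\tau(E_q)>\gamma$. Draw $\tau_1,\dots,\tau_N$ independently from the distribution in (1). Let $\beta$ be the probability that some query detects all of $\tau_1,\dots,\tau_k$.

Call a $k$-element set $I\subseteq[N]$ *isolated* if some query $q_I$ satisfies
$$\lambda_{\tau_i}(E_{q_I})>\gamma\ \ (i\in I),\qquad\lambda_{\tau_i}(E_{q_I})\le\gamma/2\ \ (i\notin I).$$
Condition on $\tau_1,\dots,\tau_k$, and suppose a query $q$ detects them all. By (1), the sum $\sum_{i>k}\lambda_{\tau_i}(E_q)$ has mean at most $4N\eta=\gamma/4$. With probability at least $1/2$ it is at most $\gamma/2$, and then $[k]$ is isolated. By symmetry, the expected number of isolated sets is at least $\frac\beta2\binom Nk$.

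We now bound this number for every outcome. Let $I\ne I'$ be isolated, and suppose $q_I$ and $q_{I'}$ have the same representative. The two queries disagree exactly on $E_{q_I}\triangle E_{q_{I'}}$. For $i\in I\setminus I'$, this set has $\lambda_{\tau_i}$-mass greater than $\gamma/2$. So their distance under $\frac1N\sum_i\lambda_{\tau_i}$ exceeds $\gamma/(2N)$. Applying Lemma 1 once for each representative gives
$$\frac\beta2\binom Nk\le M\,c_D\Big(\frac{2N}\gamma\Big)^D\le c_D^2\Big(\frac{32N^2}{\gamma^2}\Big)^D .$$
Since $k=2D+1$, we get $\beta=O(1/N)$, with a constant depending only on $D$ and $\gamma$. Choose $N$ so that this bound forces $\binom sk\beta<1$. Drawing $s$ independent tests and taking a union bound, we obtain tests $\tau_1,\dots,\tau_s$ such that *every query in $\mathcal X'$ detects at most $2D$ of them*.

**Step 4: The hard instance.** Let $x_i$ and $g^b_{i,P}$ be the point and the concepts of $\tau_i$. Take $\mu=\frac1s\sum_i\delta_{x_i}$. Mislabeling any $x_i$ causes error at least $1/s\ge\epsilon$. Draw a uniform $i\in[s]$, a cell $P\sim w$ and a fair bit $b$, independently. The target is $f=g^b_{i,P}$.

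Fix the learner's coins and unlabeled samples, which are independent of $f$. The learner becomes a decision tree of depth at most $t$, which we complete arbitrarily on unrealizable branches. The *reference path* answers each query $q$ with the common label of $\hat q$ on $P$. This path depends only on $P$.

Its queries detect at most $2Dt$ tests. Thus, with probability at least $1-2Dt/s$, none of them detects $\tau_i$. Both this event and the label that the reference leaf assigns to $x_i$ depend only on $(i,P)$. Given the event, that label therefore differs from $b=f(x_i)$ with probability $1/2$.

On the same event, the true run can leave the reference path only if $f\in E_q$ for some query $q$ of the tree that does not detect $\tau_i$. The tree has fewer than $2^t$ queries, and $f$ has law $\lambda_{\tau_i}$ given $i$. So the probability that such a $q$ exists is at most $2^t\gamma$. Averaging over the coins and samples,
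$$\delta\ \ge\ \frac12\Big(1-\frac{2Dt}s\Big)-2^t\gamma .$$
Since $\gamma$ was arbitrary, $t\ge(1-2\delta)s/(2D)$. $\square$

### Proof of Proposition 1

Given $L$, take $W$ and $S$ that violate the property for $\alpha=1/(2L)$. Let $B\subseteq W$ have at least $|W|/L$ elements. Fewer than $\alpha|S|$ points of $S$ are labeled $0$ by all of $B$, and likewise for the label $1$. Thus $\mathrm{DIS}(B)$ misses fewer than $|S|/L$ points of $S$, and any $L$ such regions intersect. $\square$

### Proof of Proposition 2

For every list $z=((x_1,y_1),\dots,(x_k,y_k))$ of labeled points, with repetitions allowed, add a point labeled $f(z)=\mathbb 1\{f(x_j)=y_j\text{ for all }j\}$. Original points and shorter lists are special cases.

Let $d$ and $d^*$ be the VC and dual VC dimensions of $\mathcal C$. By Sauer's lemma, $n$ new points have at most $(nk+1)^d$ labelings, and the new points induce at most $(2(n+1)^{d^*})^k$ patterns on $n$ concepts. Comparing with $2^n$ gives both dimension bounds.

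Split the $m$ points into blocks of size at most $k$. A block has at most $(k+1)^d$ labelings. Ask whether the pointwise majority of the surviving labelings is correct. If it is not, a binary search over prefixes finds a mistake with $O(\log k)$ queries, and this eliminates at least half of the survivors. Each block costs $O(\log^2k)$ queries. $\square$

### Proof of Proposition 3

Enumerate the domain as $x_1,x_2,\dots$, with repetitions if it is finite. For each $n\ge1$ and $v\in\{0,1\}^n$, add a marker $z_v$, labeled $1$ exactly when $(f(x_1),\dots,f(x_n))\ge v$ lexicographically. The sets of concepts that label the markers positively are nested. Hence a shattered set contains at most one marker, and the VC dimension is at most $d+1$.

Fix a finite $S\subseteq\mathcal X'$ and any $h$. For large $n$, the first $n$ labels of a concept determine its labels on $S$. If $h(z_{0^n})=0$, this single point excludes every concept. Otherwise let $v$ be the last string of length $n$ with $h(z_v)=1$. The marker $z_v$ and the next marker of length $n$, if there is one, force the first $n$ labels to equal $v$. $\square$

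### Proof of Theorem 3

The implication (b)⇒(c) follows from Section 3.2. Proposition 1 and Theorem 2 give (c)⇒(d) and the final assertion.

**(a)⇒(b) in characteristic zero.** The algebraic closure of $K$ has the form $R(\sqrt{-1})$ with $R$ real closed. Separating real and imaginary parts embeds any algebraic class over $K$ in a class definable over $R$. Theorem 1 applies.

**(a)⇒(b) for a residue field of finite size $\kappa$.** Replace $\theta$ by the vector of the monomials in $\theta$ that occur. For each $x$, the defining equations become affine in the parameter. Let $\mathcal Q_d$ consist of the sets
$$\{\theta\in K^d:|\ell(\theta)|\le|\ell'(\theta)|\},\qquad\ell,\ell'\text{ affine}.$$
Equations are the case $\ell'=0$. By Remark 1, it suffices to show that $\mathcal Q_d$ is self-sufficient. We use induction on $d$, the case $d=0$ being trivial.

Take $m$ members of $\mathcal Q_d$ and write $\theta=(\theta',u)$. Each form involved either depends only on $\theta'$ or equals $\alpha(u-g_i)$, where $\alpha\ne0$ and the *center* $g_i=g_i(\theta')$ is affine. If there are no centers, we are done by induction.

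*Step 1: Compare the centers.* By induction, $O(\log m)$ questions decide all $O(m^4)$ comparisons $|g_i-g_j|\le|g_k-g_l|$. In particular, we learn which centers coincide. Let $I$ index the distinct ones.

*Step 2: Find a center nearest to $u$.* We shrink $I$ while keeping a nearest center in it. A *cluster* is a set $\{k\in I:|g_k-g_i|\le|g_j-g_i|\}$ with $i,j\in I$. The set $I$ is itself a cluster.

While $|I|\ge2$, take an inclusion-minimal cluster $J$ with more than $|I|/2$ elements. Its radius $\rho=|g_j-g_i|$ is nonzero. The relation $|g_k-g_l|<\rho$ splits $J$ according to the residue of $(g_k-g_i)/(g_j-g_i)$, so it has between $2$ and $\kappa$ classes. Each class is a smaller cluster. The largest class $J_1$ therefore satisfies
$$|I|/(2\kappa)<|J_1|\le|I|/2 .$$
Pick $k\in J_1$ and $l\in J\setminus J_1$, and ask whether $|u-g_k|<|g_k-g_l|=\rho$.

- If so, every center in $I\setminus J_1$ is at distance at least $\rho$ from $u$. Keep only $J_1$.
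- If not, every center in $J_1$ is at distance exactly $|u-g_k|$ from $u$, and $|u-g_l|\le|u-g_k|$. Discard $J_1$.

After $O(\kappa\log m)$ questions a nearest center $g_*$ remains.

*Step 3: Locate its distance.* Put $\Delta=|u-g_*|$. Since $g_*$ is nearest, the ultrametric inequality gives $|u-g_i|=\max(\Delta,|g_*-g_i|)$ for all $i$. Each of our forms thus has absolute value $\max(|\alpha|\Delta,|h(\theta')|)$, for a known constant $\alpha$, possibly zero, and a known affine form $h$.

By induction, sort the $O(m^2)$ values $0$, $|h|$ and $|h/\alpha|$, over all $h$ and $\alpha\ne0$ that occur. Then locate $\Delta$ among them by binary search. This takes $O(\log m)$ questions. It orders all the quantities $|\alpha|\Delta$ and $|h|$, and so decides the $m$ memberships.

**(d)⇒(a).** Suppose $K$ has characteristic $p$ and no valuation with finite residue field. Given $\alpha\in(0,1)$, choose $r$ with $p^r>\alpha^{-2}$. Take $U$ and $Z$ from Lemma 3, and let
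$$W=\{f_{a,b}:a\in U,\ b\in Z\},\qquad S=U\times Z .$$
Let $B\subseteq W$ have proportion $\beta\ge\alpha$, and view it as a subset of $U\times Z$. The fraction of the lines of $W$ through $(x,y)\in S$ that lie in $B$ is
$$h(x,y)=\mathbb E_{a\in U}\,\mathbb 1_B(a,y-ax).$$

Put $\chi(j)=e^{2\pi ij/p}$ and expand $\mathbb 1_B(a,b)=\sum_\lambda F_\lambda(a)\chi(\lambda(b))$ over the linear maps $\lambda:Z\to\mathbb F_p$. Write $\hat F(\xi)=\mathbb E_aF(a)\chi(-\xi(a))$ and $\lambda_x(a)=\lambda(ax)$. Then
$$h(x,y)=\beta+\sum_{\lambda\ne0}\chi(\lambda(y))\,\hat F_\lambda(\lambda_x).$$
For $\lambda\ne0$ and uniform $x\in U$, Lemma 3 says that $\lambda_x$ is uniform on a space of more than $p^r$ functionals. By Parseval's identity,
$$\mathbb E(h-\beta)^2=\sum_{\lambda\ne0}\mathbb E_x|\hat F_\lambda(\lambda_x)|^2\le p^{-r}\sum_{\lambda,\xi}|\hat F_\lambda(\xi)|^2=p^{-r}\beta .$$
By Chebyshev's inequality, the points of $S$ on no line of $B$ have proportion at most $p^{-r}/\beta<\alpha$.

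Moreover, no point of $S$ lies on all lines of $B$. Indeed, the lines through a point have proportion $1/|Z|<\alpha$, because $|Z|\ge|U|>p^r$. Hence $W$ and $S$ violate the strong Erdős–Hajnal property for $\alpha$. Since $\alpha$ was arbitrary, (d) fails. $\square$

## Appendix B. Technical Lemmas

**Lemma 1 (Haussler, 1995).** *Consider Boolean functions of VC dimension at most $D$ on a finite probability space, and let $0<\eta\le1$. If every two of them disagree with probability greater than $\eta$, there are at most $c_D\eta^{-D}$ of them, where $c_D=e(D+1)(2e)^D$.*

In the next two lemmas, $K$ has characteristic $p$ and **no** valuation with finite residue field. We fix $r\ge1$ and put $F=\mathbb F_{p^{r!}}$. Ring homomorphisms preserve $1$.

**Lemma 2.** *There is a finite nonempty $A\subseteq K^\times$ such that, for every $a_0\in A$, the ring $\mathbb F_p[A/a_0]$ has no homomorphism to $F$.*

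**Proof.** Suppose not. Given a finite $T\subseteq K^\times$, let $A$ be the set of products of subsets of $T$. For any $a_0\in A$ and $c\in T$, the set $A/a_0$ contains $c$ or $c^{-1}$. So some subring of $K$ containing $c$ or $c^{-1}$ for each $c\in T$ maps homomorphically to $F$. Extend this map by $\infty$ outside the subring.

Consider the following conditions on a map $\varphi:K\to F\cup\{\infty\}$:

- $\varphi(1)=1$;
- if $\varphi(a),\varphi(b)\in F$, then $\varphi(a-b)=\varphi(a)-\varphi(b)$ and $\varphi(ab)=\varphi(a)\varphi(b)$;
- for $c\ne0$, at least one of $\varphi(c)$ and $\varphi(c^{-1})$ lies in $F$.

Each instance is a closed condition in the compact space $(F\cup\{\infty\})^K$, and we have just satisfied any finitely many of them. Hence some $\varphi$ satisfies them all. Then $\varphi^{-1}(F)$ is a valuation ring of $K$. Its image is a subring of a finite field, hence a field, so the kernel is its unique maximal ideal. The residue field is finite, a contradiction. $\square$

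**Lemma 3.** *There is a nonzero finite $\mathbb F_p$-subspace $U\subseteq K$ with the following property. Let $Z$ be the span of the products $uu'$ with $u,u'\in U$. For every nonzero linear $\lambda:Z\to\mathbb F_p$, the bilinear form $(u,u')\mapsto\lambda(uu')$ has rank greater than $r$.*

**Proof.** Take $A$ from Lemma 2. For each $a_0\in A$, the ideal of polynomial relations over $\mathbb F_p$ among the elements of $A/a_0$ is finitely generated. Let $E\ge2$ bound the degrees of generators of all these ideals. Put $k=rE$ and $n=k|A|$. Let $U$ be the span of all products of $n$ elements of $A$, with repetitions allowed.

Suppose some $\lambda\ne0$ gives rank at most $r$. We construct a homomorphism that Lemma 2 forbids.

*Choosing $a_0$.* The map $\lambda$ is nonzero on some product of $2n$ elements of $A$. Some $a_0$ occurs at least $2k$ times in this product. Write the product as $(ua_0^k)(u'a_0^k)$, where $u$ and $u'$ are products of $n-k$ elements of $A$.

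Let $P_j$ be the span of the products of $j$ elements of $A/a_0$. Since $1\in A/a_0$, we have $\mathbb F_p=P_0\subseteq P_1\subseteq\cdots$. On $P_k$ define the symmetric form
$$\langle v,v'\rangle=\lambda(uu'a_0^{2k}vv').$$
Both $ua_0^kP_k$ and $u'a_0^kP_k$ lie in $U$, so this form has rank at most $r$. Also $\langle1,1\rangle\ne0$.

*The rank stabilizes.* The ranks of the form on $P_0,P_E,\dots,P_{rE}$ are $r+1$ nondecreasing integers in $\{1,\dots,r\}$. So the ranks on $P_j$ and $P_{j+E}$ agree for some $j\le k-E$. Let $H$ be the quotient of $P_{j+E}$ by the radical of the form restricted to it. Then $1\le\dim H\le r$, and the form is nondegenerate on $H$. Equality of the ranks shows that $P_j$ maps onto $H$.

*Multiplication acts on $H$.* For $b\in A/a_0$, define $M_b[v]=[bv]$ for $v\in P_{j+E-1}$. This is well defined. Indeed, if $[v]=0$, then $\langle bv,v'\rangle=\langle v,bv'\rangle=0$ for all $v'\in P_j$, and hence $[bv]=0$.

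For $v\in P_j$ and $i\le E$, we have
$$M_{b_1}\cdots M_{b_i}[v]=[b_1\cdots b_iv].$$
The operators $M_b$ therefore commute and satisfy all the generating relations. Thus $H$ is a nonzero module over $\mathbb F_p[A/a_0]$ of dimension at most $r$. A simple submodule is isomorphic to the quotient of this ring by a maximal ideal. That quotient is a field of degree at most $r$ over $\mathbb F_p$, so it embeds in $F$. This contradicts the choice of $A$. $\square$
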